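\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\viol}{viol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Asynchronous PCPM with Nonlinear Coupling Constraints:\\ Stability Threshold, Last-Iterate Rate and Optimal Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
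\maketitle

\section{Introduction}
This paper is about solving the following problem on processors that do not wait for one another:
\begin{equation}\label{eq:P}
\begin{aligned}
\underset{x_1\in\X_1,\dots,x_N\in\X_N}{\text{minimize}}\quad & f(x)=\sum_{i=1}^N f_i(x_i)\\
\text{subject to}\quad & \sum_{i=1}^N A_ix_i=b,\qquad \sum_{i=1}^N g_{ji}(x_i)\le 0,\quad j=1,\dots,M.
\end{aligned}
\end{equation}
The sets $\X_i\subseteq\R^{n_i}$ are closed and convex, the functions $f_i,g_{ji}:\R^{n_i}\to\R$ are convex, and $b\in\R^m$. Each block belongs to a worker, and a main processor keeps the multipliers. Resource allocation, power dispatch and regression on graphs all lead to this form.

Chen and Liu \cite{CL} adapted the predictor corrector proximal multiplier (PCPM) method \cite{CT} to the bounded-delay model of \cite{Chang}. Their main theorem, \cite[Theorem~3.2]{CL}, concerns the resulting algorithm AN-PCPM for strongly convex $f_i$ and $M=0$. It asserts an $O(1/k)$ rate for averaged iterates when the step size is $O(1/(N\tau^2))$, where $\tau$ is the maximum delay. They leave nonlinear constraints open.

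For asynchronous dual ascent, which has no proximal term, Su et al.\ \cite{Su} give rates for averaged primal iterates under linear constraints. Bianchi et al.\ \cite{Bianchi} allow nonlinear constraints and steps of order $1/\tau$, but obtain no rate. Projective splitting \cite{CE} converges under bounded delays without strong convexity. Accelerated fixed-point schemes with delayed oracles \cite{NT} have rates governed by the maximum delay, and $\Theta(\tau/k)$ is the minimax rate for monotone problems with one common delay \cite{CS}. For unequal workers the closest result is due to Zhang and Jaillet \cite{ZJ}. For bilinear coupling and prescribed periodic updates, they prove an $O(1/k)$ bound that depends on an average of the periods. Their $O(1/k^2)$ bound needs curvature in the shared variable, which here is the multiplier, so it does not apply to \eqref{eq:P}. Without delays, mixed rates appear in \cite{VP}, blockwise complexity bounds for smooth problems in \cite{Nguyen}, and acceleration from curved constraints in \cite{LD}.

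We first determine, up to an absolute constant, when AN-PCPM converges. The answer is given by one number $\Theta$, which is linear in the delay and has no factor $N$. If $\Theta\le1/100$, then the objective error and the constraint violation of the \emph{last iterate} are $o(1/k)$, with nonlinear constraints allowed (Theorem~\ref{thm:main}). With suitable steps they are at most $O(\tau/k)$ for every $k$. If $\Theta$ exceeds an absolute constant, the algorithm can diverge exponentially (Theorem~\ref{thm:div}). The second statement shows that \cite[Theorem~3.2]{CL} is false as stated, because shrinking a step size shared by the primal and dual updates does not make $\Theta$ small.

We then change the algorithm so that strong convexity is not needed. For the new method, a worker with delay $\tau_i$ adds $O(\tau_i/k)$ to the error. It adds only $O(\tau_i^2/k^2)$ if the Lagrangian grows quadratically in its block, whatever the other blocks look like (Theorem~\ref{thm:acc}). No deterministic method improves on the sum of these terms (Theorem~\ref{thm:low}). To our knowledge, neither the last-iterate rate nor this worker-by-worker rate was known for \eqref{eq:P}.

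Section~\ref{sec:2} treats AN-PCPM, and Section~\ref{sec:3} treats the accelerated method and the lower bound. Section~\ref{sec:4} lists what remains open. The longer proofs are in the appendices.

\section{Extending the Asynchronous PCPM Algorithm to Nonlinear Coupling Constraints}\label{sec:2}
\subsection{Problem Setting}
Let $\X=\prod_i\X_i$ and $Y=\R^m\times\R^M_+$, and let $\Pi$ denote Euclidean projection. Put
\[
G_i(x_i)=\big(A_ix_i,g_{1i}(x_i),\dots,g_{Mi}(x_i)\big),\qquad \mathbf b=(b,0),\qquad G(x)=\sum_iG_i(x_i)-\mathbf b .
\]
The Lagrangian is $\Lg(x,y)=f(x)+\ip{y}{G(x)}$, and its $i$th block is $\Lg_i(x_i,y)=f_i(x_i)+\ip{y}{G_i(x_i)}$. The Euclidean norm of the constraint violation is
\[
\viol(x)=\|\Pi_YG(x)\|=\max\{\ip{y}{G(x)}:y\in Y,\ \|y\|\le1\}.
\]
The next two assumptions are in force throughout.

\begin{assumption}[Saddle Point]\label{as:saddle}
$\Lg$ has a saddle point $(x^*,y^*)$ on $\X\times Y$.
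\end{assumption}

With $f^*=f(x^*)$, it follows that for all $x\in\X$ and $y\in Y$,
\begin{equation}\label{eq:saddle}
\Lg(x^*,y)\le f^*\le\Lg(x,y^*),\qquad f(x)-f^*\ge-\|y^*\|\viol(x).
\end{equation}

\begin{assumption}[Lipschitz Coupling]\label{as:lip}
For each $i$ we have $G_i=B_ih_i$, where $B_i$ is a matrix and $h_i$ is $1$-Lipschitz on $\X_i$. Moreover, $\ip{u}{h_i(\cdot)}$ is convex for every $u$ in a closed convex cone $Y_i\supseteq B_i^TY$.
\end{assumption}

This asks only that the $g_{ji}$ be Lipschitz on $\X_i$, as in the synchronous analysis of \cite{CL}. Indeed, if $G_i$ is $L_i$-Lipschitz, take $h_i=G_i/L_i$ and $Y_i=Y$, and let $B_i$ be diagonal, with entry $L_i$ for the constraints that contain block $i$ and $0$ for the others. If $M=0$, one may instead take $B_i=A_i$, $h_i(x_i)=x_i$ and $Y_i=\R^{n_i}$.

\begin{definition}[Schedule with Bounded Delays]
Worker $i$ reports at iterations $t_1<t_2<\cdots$, which depend on $i$. With $t_0=0$, they satisfy $1\le t_j-t_{j-1}\le\tau_i$ and are otherwise arbitrary. The $j$th job of the worker starts at $t_{j-1}$, and its result is in use during $I_j=\{t_j,\dots,t_{j+1}-1\}$. We write $\mathcal A_k$ for the set of workers that report at iteration $k$, and $\tau=\max_i\tau_i$.
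\end{definition}

\subsection{AN-PCPM Algorithm for General Constrained Problems}
Algorithm~\ref{alg:1} has a dual step $\rho>0$ and primal steps $\eta_i>0$. For $M=0$ and $\eta_i=\rho$ it is the algorithm analyzed in \cite[Theorem~3.2]{CL}.

\begin{algorithm}[ht]
\caption{AN-PCPM}\label{alg:1}
\begin{algorithmic}[1]
\State Choose $x^0\in\X$ and $y^0\in Y$. Send $\gamma^0=\Pi_Y(y^0+\rho G(x^0))$ to all workers.
\For{$k=1,2,\dots$}
\State (Primal step) For $i\notin\mathcal A_k$ keep $x_i^k=x_i^{k-1}$. From $i\in\mathcal A_k$, whose job started at $t$, receive
\[
x_i^k=\argmin_{x_i\in\X_i}\ \Lg_i(x_i,\gamma^t)+\frac1{2\eta_i}\|x_i-x_i^t\|^2 .
\]
\State (Corrector) Set $y^k=\Pi_Y(y^{k-1}+\rho G(x^k))$.
\State (Predictor) Send $\gamma^k=\Pi_Y(y^k+\rho G(x^k))$ to the workers in $\mathcal A_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}\label{sec:2conv}
\begin{assumption}[Strong Convexity]\label{as:sc}
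Each $f_i$ is $\sigma_i$-strongly convex on $\X_i$, with $\sigma_i>0$.
\end{assumption}

This assumption holds for the rest of this section. Write $\|x\|_\sigma^2=\sum_i\sigma_i\|x_i\|^2$. Fix a positive number $\Lambda$ satisfying the first relation below, and define $\ell$ and $\Theta$ by the other two:
\begin{equation}\label{eq:Theta}
\Lambda\ge\Big\|\sum_i\frac{B_iB_i^T}{\sigma_i}\Big\|,\qquad
\ell=\max_i\ \tau_i\Big(1+\frac1{\eta_i\sigma_i}\Big),\qquad
\Theta=\rho\,\ell\,\Lambda .
\end{equation}
The number $\ell$ is an effective lag. A worker needs about $1+1/(\eta_i\sigma_i)$ proximal steps to adjust to a new multiplier, and each step may take $\tau_i$ iterations.

For $y\in Y$ let $\hat x(y)=\argmin_{x\in\X}\Lg(x,y)$ and $d(y)=\Lg(\hat x(y),y)$.

\begin{lemma}[Best Response]\label{lem:br}
For $x,x'\in\X$ and $y,y'\in Y$,
\begin{gather*}
\|G(x)-G(x')\|\le\sqrt\Lambda\,\|x-x'\|_\sigma,\qquad d(y')\le d(y)+\ip{G(\hat x(y))}{y'-y},\\
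\ip{G(\hat x(y))-G(\hat x(y'))}{y-y'}\le-\|\hat x(y)-\hat x(y')\|_\sigma^2,\qquad
\|\hat x(y)-\hat x(y')\|_\sigma\le\sqrt\Lambda\,\|y-y'\| .
\end{gather*}
\end{lemma}
\begin{proof}
For any vector $u$ we have $\ip{u}{G(x)-G(x')}\le\sum_i\|B_i^Tu\|\|x_i-x_i'\|\le\sqrt\Lambda\|u\|\|x-x'\|_\sigma$. This gives the first inequality. The second says $d(y')\le\Lg(\hat x(y),y')$. For the third, add $\Lg(\hat x(y'),y)-d(y)\ge\frac12\|\hat x(y)-\hat x(y')\|_\sigma^2$ to the same inequality with $y$ and $y'$ exchanged. The first and third imply the fourth.
\end{proof}

Along a run of Algorithm~\ref{alg:1}, put
\[
\hat x^k=\hat x(y^k),\quad \hat G^k=G(\hat x^k),\quad a_k=\sqrt\Lambda\,\|\hat x^k-\hat x^{k-1}\|_\sigma,\quad \beta=\frac1{8\ell},\quad s=\frac\rho\beta .
\]
Our first estimate bounds the effect of stale information by the movement of the best response. This can be much smaller than the movement of the multiplier.

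\begin{proposition}[Tracking Error]\label{prop:track}
If $\Theta\le1/100$, there are numbers $E_k\ge\sqrt\Lambda\|x^k-\hat x^k\|_\sigma$ such that $E_0=2\sqrt\Lambda\|x^0-\hat x^0\|_\sigma$ and
\begin{equation}\label{eq:track}
E_k^2-E_{k-1}^2\le-\beta E_k^2+\frac{11}{2\beta}a_k^2,\qquad k\ge1.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

A last-iterate rate calls for a residual that never increases. We build one from Fukushima's regularized gap function \cite{Fuk}, taken with the long step $s$ in place of $\rho$:
\[
\Psi_k=\max\Big\{\ip{\hat G^k}{r}-\tfrac12\|r\|^2:\ y^k+sr\in Y\Big\}.
\]
Let $H_k=f^*-d(y^k)$, $U_k=\Psi_k+2E_k^2$ and $V_k=H_k+3sE_k^2$. All these quantities are nonnegative.

\begin{proposition}[Descent Inequalities]\label{prop:desc}
If $\Theta\le1/100$, then for every $k\ge1$ and every optimal multiplier $y^*$,
\begin{align}
U_k-U_{k-1}&\le-\beta E_k^2,\label{eq:U}\\
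V_k-V_{k-1}&\le-\rho U_k,\label{eq:V}\\
\|y^k-y^*\|^2-\|y^{k-1}-y^*\|^2&\le-2\rho H_k+2\rho E_k\|y^k-y^*\|.\label{eq:Y}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:desc}.
\end{proof}

\begin{theorem}[Last-Iterate Convergence Rate]\label{thm:main}
Let Assumptions~\ref{as:saddle}--\ref{as:sc} hold and let $\Theta\le1/100$. On every schedule with bounded delays, Algorithm~\ref{alg:1} has the following properties.
\begin{enumerate}
\item[(i)] $(x^k,y^k)$ converges to a saddle point, and $\|x^k-x^*\|^2=o(1/k)$.
\item[(ii)] $|f(x^k)-f^*|+\viol(x^k)=o(1/k)$.
\item[(iii)] For all $k\ge1$, both $x=x^k$ and $x=\bar x^k:=\frac1k\sum_{l=1}^kx^l$ satisfy
\[
|f(x)-f^*|+\viol(x)\le\frac{C}{\rho k}.
\]
\end{enumerate}
The constant $C$ depends only on the problem, on $\Lambda$ and on $(x^0,y^0)$. In particular, it does not depend on the steps or the delays.
\end{theorem}
\begin{proof}
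See Appendix~\ref{app:main}.
\end{proof}

For comparison, let $M=0$, $A=[A_1,\dots,A_N]$ and $\eta_i\ge1/\sigma_i$. Theorem~\ref{thm:main} then allows
\[
\rho=\frac{\sigma_{\min}}{200\,\tau\|A\|^2},\qquad\text{whereas the proof in \cite{CL} asks for}\qquad
\rho\le\frac{\sigma_{\min}}{25N(\tau-1)^2A_{\max}^2},
\]
with $A_{\max}=\max_i\|A_i\|$. One always has $\|A\|^2\le NA_{\max}^2$, and the gap can be large. For the constraints $x_j-x_k-z_{jk}=0$ of the graph experiment in \cite{CL}, with maximum degree $d_{\max}$, we have $\|A\|^2\le2d_{\max}+1$ and $NA_{\max}^2=5095\,d_{\max}$.

Only the numerical constant in the condition on $\Theta$ can be improved.

\begin{theorem}[Divergence]\label{thm:div}
There is an absolute constant $C_*$ with the following property. Let $\tau\ge2$ and $\rho,\eta,\sigma,\Lambda>0$ satisfy $\Theta=\rho\tau(1+\frac1{\eta\sigma})\Lambda\ge C_*$. Then there is a number $a$ with $0<a^2/\sigma\le\Lambda$ such that Algorithm~\ref{alg:1} with $\eta_1=\eta_2=\eta$ diverges on the problem
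\[
\text{minimize}\quad\tfrac\sigma2(x_1^2+x_2^2)\qquad\text{subject to}\quad ax_1=0 .
\]
More precisely, for some starting point and some periodic schedule with delays at most $\tau$, we have $\limsup_k|y^k|^{1/k}>1$, and $\viol(\bar x^k)$ is unbounded.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

If $\eta=\rho$, then $\Theta\ge\tau\Lambda/\sigma$ for every $\rho$. Fixing $\Lambda=C_*\sigma/\tau$ therefore gives divergent examples with $A_{\max}$ bounded and $\rho$ arbitrarily small. This contradicts \cite[Theorem~3.2]{CL}. The proof given there discards the terms labeled (b) and (c) by means of $\|u-w\|^2\le\|u-v\|^2+\|v-w\|^2$, which fails in general.

\section{Extending the Asynchronous Scheme to Problems without Strong Convexity}\label{sec:3}
We now replace Assumption~\ref{as:sc} by a condition that always holds with $\sigma_i=0$.

\begin{assumption}[Blockwise Growth]\label{as:growth}
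Worker $i$ knows a number $\sigma_i\ge0$, and
$\Lg(x,y^*)-f^*\ge\sum_i\frac{\sigma_i}2\|x_i-x_i^*\|^2$ for all $x\in\X$.
\end{assumption}

Any strong convexity modulus of $\Lg_i(\cdot,y^*)$ is a valid $\sigma_i$. So $\sigma_i$ can be positive even for linear $f_i$, if some $g_{ji}$ is strongly convex and has a positive multiplier. We use the convention $1/0=\infty$.

\subsection{Accelerated Asynchronous PCPM Algorithm}
A job still consists of a predictor, one proximal subproblem and a corrector. The change is in the proximal center. It is now an average in which each earlier reply counts according to how long it was in use.

Let $w_k=\max\{k-\tau,0\}$. Terms of weight zero are omitted from all sums. Fix a worker $i$, a point $x_i^0\in\X_i$ and any $\eta_i>0$, and put $\phi(x)=(x,h_i(x))$. We drop the index $i$ from local quantities. Job $j$, which starts at $t=t_{j-1}$, uses the parameters
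\begin{equation}\label{eq:par}
\begin{gathered}
\alpha_j=\min\Big\{6\tau_i(w_t+2\tau_i),\ 300\tau_i^2\Big(1+\frac1{\eta_i\sigma_i}\Big)\Big\},\\
\chi_j=\frac{\alpha_j}{\eta_i}+\frac{\sigma_i}4\sum_{l<t}w_l,\qquad
\theta_j=\sqrt{\frac{\alpha_j\eta_i}{\chi_j}},
\end{gathered}
\end{equation}
and the centers
\begin{equation}\label{eq:cen}
(z_j,s_j)=\frac1{\chi_j}\Big[\frac{\alpha_j}{\eta_i}\phi(x_i^0)+\sum_{l<t}w_l\Big(\frac{\sigma_i}4\phi(x_i^l)+P^l\Big)\Big],\qquad
v_j=\frac1{\alpha_j\eta_i}\sum_{l<t}w_lQ^l .
\end{equation}
The feedback vectors $P^l,Q^l$ are defined in \eqref{eq:PQ}. With $\tilde z_j=\Pi_{\X_i}(z_j)$, the worker computes
\begin{equation}\label{eq:job}
\begin{aligned}
&\textbf{(predictor)}&\nu_j&=\Pi_{Y_i}\big(v_j+(h_i(\tilde z_j)-s_j)/\theta_j\big),\\
&\textbf{(primal step)}&x_{(j)}&=\argmin_{x\in\X_i}\ f_i(x)+\ip{\nu_j}{h_i(x)}+\tfrac1{2\theta_j}\|x-z_j\|^2,\\
&\textbf{(corrector)}&\xi_j&=s_j+\theta_j(\nu_j-v_j)+h_i(x_{(j)})-h_i(\tilde z_j).
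\end{aligned}
\end{equation}
If $h_i$ is $1$-Lipschitz on all of $\R^{n_i}$, as it is when $h_i(x)=x$, we skip the projection and take $\tilde z_j=z_j$.

For $k\in I_j$ the main processor holds the reply $(x_i^k,\xi_i^k,v_i^k,\theta_i^k)=(x_{(j)},\xi_j,v_j,\theta_j)$. For $k>\tau$ it holds a reply from every worker and sets
\begin{equation}\label{eq:mainstep}
y^k\in\argmax_{y\in Y}\ \sum_i\Big[\ip{B_i^Ty}{\xi_i^k}-\frac{\theta_i^k}2\|B_i^Ty-v_i^k\|^2\Big]-\ip{y}{\mathbf b}.
\end{equation}
On $Y$ we have $\ip y{\mathbf b}\ge\sum_i\ip{B_i^Ty}{h_i(x_i^*)}$. The quadratic in \eqref{eq:mainstep} is therefore bounded above on the polyhedron $Y$, and so attains its maximum. For diagonal $B_i$ the step has a closed form in each coordinate. Finally, the feedback for $l\in I_j$ is
\begin{equation}\label{eq:PQ}
P^l=\Big(\frac{x_{(j)}-z_j}{\theta_j},\ \nu_j-B_i^Ty^l\Big),\qquad Q^l=\theta_j\,(B_i^Ty^l-v_j).
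\end{equation}

\begin{algorithm}[ht]
\caption{Accelerated AN-PCPM}\label{alg:2}
\begin{algorithmic}[1]
\State Every worker starts job $1$ according to \eqref{eq:par}--\eqref{eq:job}.
\For{$k=1,2,\dots$}
\For{$i\in\mathcal A_k$, reporting its job $j$}
\State Store the reply. Send back $k$ and $\sum_{l\in I_{j-1}}w_lB_i^Ty^l$ (which is $0$ for $j=1$).
\State Worker $i$ updates the sums in \eqref{eq:par}--\eqref{eq:cen} and starts job $j+1$.
\EndFor
\State If $k>\tau$, compute $y^k$ by \eqref{eq:mainstep} and update $\tilde x^k=\sum_{l\le k}w_lx^l/\sum_{l\le k}w_l$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}\label{sec:3conv}
The first lemma holds however old the reply is. It plays the role of the separating inequality in hybrid projection methods and projective splitting \cite{SS,CE}.

\begin{lemma}[Inequality of One Reply]\label{lem:reply}
Let $l\in I_j$ with $l>\tau$. For all $x\in\X_i$ and $y\in Y$,
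\begin{align*}
\Lg_i(x_i^l,y)-\Lg_i(x,y^l)\le{}&\ip{B_i^T(y-y^l)}{\xi_j-Q^l}+\ip{P^l}{\phi(x)-(z_j,s_j)}+\ip{Q^l}{B_i^Ty-v_j}\\
&-\frac{\theta_j}4\|P^l\|^2-\frac1{4\theta_j}\|Q^l\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reply}.
\end{proof}

The second lemma is a version of the regret bound for delayed dual averaging \cite{Hsieh}.

\begin{lemma}[Delayed Dual Averaging]\label{lem:dda}
Let $0\le\psi_1\le\psi_2\le\cdots$ be quadratic functions with Hessians $c_jI$, where $0<c_1\le c_2\le\cdots$. Given vectors $p_1,p_2,\dots$, let $Z_j$ maximize $\ip{p_1+\dots+p_{j-2}}{Z}-\psi_j(Z)$. Then for every $Z$,
\[
\sum_{j=1}^J\ip{p_j}{Z-Z_j}\le\psi_J(Z)+\frac32\sum_{j=1}^J\frac{\|p_j\|^2}{c_j}.
\]
\end{lemma}
\begin{proof}
Let $S_j=p_1+\dots+p_j$, with $S_{-1}=S_0=p_0=0$. The conjugate $\psi_j^*$ is quadratic with Hessian $I/c_j$, and $\nabla\psi_j^*(S_{j-2})=Z_j$. Hence
\[
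\psi_j^*(S_j)-\psi_j^*(S_{j-1})=\ip{p_j}{Z_j}+\frac{\ip{p_j}{p_{j-1}}+\frac12\|p_j\|^2}{c_j}
\le\ip{p_j}{Z_j}+\frac{\|p_j\|^2+\frac12\|p_{j-1}\|^2}{c_j}.
\]
Sum over $j$, using $\psi_j^*\le\psi_{j-1}^*$, $\psi_1^*(0)\le0$ and $\psi_J^*(S_J)\ge\ip{S_J}Z-\psi_J(Z)$.
\end{proof}

\begin{theorem}[Worker-by-Worker Convergence Rate]\label{thm:acc}
Let Assumptions~\ref{as:saddle}, \ref{as:lip} and \ref{as:growth} hold, and let the $\eta_i>0$ be arbitrary. On every schedule with bounded delays, for all $k\ge2\tau$ and $y\in Y$, Algorithm~\ref{alg:2} satisfies
\[
\Lg(\tilde x^k,y)-f^*\le\sum_{i=1}^N\min\Big\{\frac{18\tau_i}k,\ \frac{600\tau_i^2}{k^2}\Big(1+\frac1{\eta_i\sigma_i}\Big)\Big\}
\Big(\frac{8\|x_i^0-x_i^*\|^2}{\eta_i}+\eta_i\|B_i^T(y+y^*)\|^2\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:acc}.
\end{proof}

The $i$th term involves only the data of worker $i$ and the multipliers of its own constraints. To express the bound in the usual parameters, suppose that
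\begin{equation}\label{eq:class}
\|B_i\|\le L_i,\qquad\|x_i^0-x_i^*\|\le D_i,\qquad\|y^*\|\le R
\end{equation}
for positive numbers $L_i,D_i,R$, and define
\[
\Delta_k=\sum_{i=1}^N\min\Big\{\frac{\tau_iL_iD_i}k,\ \frac{\tau_i^2L_i^2R}{\sigma_ik^2}\Big\}.
\]

\begin{corollary}[Objective Error and Violation]\label{cor:acc}
In Theorem~\ref{thm:acc}, assume \eqref{eq:class} and $\sigma_iD_i\le2L_iR$, and take $\eta_i=D_i/(L_iR)$. Then, for an absolute constant $c$ and all $k\ge2\tau$,
\[
\viol(\tilde x^k)\le c\,\Delta_k,\qquad|f(\tilde x^k)-f^*|\le cR\,\Delta_k .
\]
\end{corollary}
\begin{proof}
For $\|y\|\le2R$ the last factor in Theorem~\ref{thm:acc} is at most $17L_iD_iR$. Also $1+1/(\eta_i\sigma_i)\le3L_iR/(\sigma_iD_i)$. Maximizing over such $y\in Y$ gives $f(\tilde x^k)-f^*+2R\viol(\tilde x^k)\le cR\Delta_k$. Now use \eqref{eq:saddle}.
\end{proof}

The condition on $D_i$ is mild. If $x_i^0$ minimizes $f_i$ on $\X_i$, then Assumption~\ref{as:growth} gives $\sigma_i\|x_i^0-x_i^*\|\le2L_iR$. As an illustration, one slow worker with $\sigma_i>0$ among fast, merely convex workers leads to the rate $O(1/k+\tau^2/k^2)$. A delay as large as $\sqrt k$ then costs only a constant factor.

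For the lower bound, consider deterministic methods that know all the data except the sets $\X_i$. A job of worker $i$ returns $\argmin_{x\in\X_i}f_i(x)+\ip px+\frac1{2\theta}\|x-z\|^2$. The inputs $p$, $z$ and $\theta>0$ may depend in any way on the replies of all workers received up to the start of the job. The method must output a point of $\X$. Both algorithms above are of this kind when $M=0$ and $h_i(x)=x$.

\begin{theorem}[Optimality]\label{thm:low}
Fix $L_i,D_i,R>0$, $\sigma_i\ge0$, delays $\tau_i$ and $k\ge2\tau$. Let worker $i$ report at the multiples of $\tau_i$. For every method of the above kind there is a problem with $M=0$ and $B_i=A_i$, satisfying Assumptions~\ref{as:saddle}, \ref{as:lip}, \ref{as:growth} and \eqref{eq:class}, on which the output $x$ after $k$ iterations has $\viol(x)\ge\Delta_k/37$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

\section{Conclusion and Future Works}\label{sec:4}
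The worst-case behavior of AN-PCPM on strongly convex problems is decided by $\Theta$. When $\Theta$ is small, the last iterate converges at the rate $o(1/k)$ under linear and nonlinear coupling constraints. When it is large, the algorithm can diverge. With averaged proximal centers, strong convexity is unnecessary, and the constraint violation attains the optimal order $\Delta_k$.

We have not found the exact constant between $1/100$ and $C_*$. Both algorithms use known delay bounds, which the main processor can enforce by waiting, and acceleration uses known growth constants. The lower bound covers deterministic methods in high dimension. Our results are theoretical, and the performance of Algorithm~\ref{alg:2} on a cluster remains to be measured.

\appendix
\section{Proofs in Section~\ref{sec:2conv}}
Write $\kappa=\rho\Lambda$. Since $\ell\ge1$, we have $\beta\le1/8$. The condition $\Theta\le1/100$ gives $\kappa\le1/100$, $\kappa\le\beta/12$ and $\rho\le s\le1/\Lambda$.

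\subsection{Proof of Proposition~\ref{prop:track}}\label{app:track}
Fix $i$ and consider the polygonal path through the points
\[
x_i^0,\ \hat x_i(y^0),\ \hat x_i(\gamma^0),\ \hat x_i(y^1),\ \hat x_i(\gamma^1),\ \dots
\]
Let $\delta_{i,0}=\|x_i^0-\hat x_i(y^0)\|$. For $l\ge1$, let $\delta_{i,l}$ be the length of the path between $\hat x_i(y^{l-1})$ and $\hat x_i(y^l)$.

A job started at $t$ applies a proximal map with fixed point $\hat x_i(\gamma^t)$ and Lipschitz constant $q=1/(1+\eta_i\sigma_i)$. Apply this contraction to each completed job, and the triangle inequality along the path between consecutive fixed points. This yields
\[
\|x_i^k-\hat x_i^k\|\le\sum_{l=0}^kq^{n(l,k)}\delta_{i,l},
\]
where $n(l,k)$ counts the jobs started at or after $l$ and reported by $k$. We have $n(l,k)\ge(k-l)/\tau_i-2$ and $\tau_i/\ell\le1-q\le1$. Therefore
\[
q^{n(l,k)}\le e^{-(1-q)n(l,k)/3}\le e^{2/3}e^{-(k-l)/(3\ell)}\le2(1-2\beta)^{k-l}.
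\]
Put $\delta_l=(\Lambda\sum_i\sigma_i\delta_{i,l}^2)^{1/2}$ and $E_k=2\sum_{l=0}^k(1-2\beta)^{k-l}\delta_l$. Minkowski's inequality gives $\sqrt\Lambda\|x^k-\hat x^k\|_\sigma\le E_k$, and $E_0$ has the stated value.

Both $\gamma^{k-1}$ and $y^k$ are projected steps from $y^{k-1}$. So Lemma~\ref{lem:br} gives
\[
\sqrt\Lambda\,\|\hat x(\gamma^{k-1})-\hat x^k\|_\sigma\le\kappa\|G(x^{k-1})-G(x^k)\|\le\kappa(a_k+E_k+E_{k-1}).
\]
Hence $\delta_k\le a_k+2\kappa(a_k+E_k+E_{k-1})$. Since $E_k=(1-2\beta)E_{k-1}+2\delta_k$, we obtain
\[
(1-4\kappa)E_k\le(1-2\beta+4\kappa)E_{k-1}+(2+4\kappa)a_k .
\]
As $8\kappa\le\beta$ and $\kappa\le1/100$, this implies $E_k\le(1-\beta)E_{k-1}+\frac{17}8a_k$. By convexity of the square, $E_k^2\le(1-\beta)E_{k-1}^2+(17/8)^2a_k^2/\beta$. Divide by $1-\beta\ge7/8$ and use $1/(1-\beta)\ge1+\beta$ to get \eqref{eq:track}. \qed

\subsection{Proof of Proposition~\ref{prop:desc}}\label{app:desc}
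Let $v=(y^k-y^{k-1})/\rho$, $\pi=G(x^k)-v$ and $\varepsilon=G(x^k)-\hat G^k$, so that $\hat G^k=v+\pi-\varepsilon$. By the corrector step, $\pi$ is normal to $Y$ at $y^k$. In particular $\ip\pi v\ge0$. Lemma~\ref{lem:br} gives
\begin{equation}\label{eq:facts}
\|\varepsilon\|\le E_k,\qquad\|\hat G^k-\hat G^{k-1}\|\le a_k\le\kappa\|v\|,\qquad\ip{\hat G^k-\hat G^{k-1}}v\le-a_k^2/\kappa .
\end{equation}

Let $r$ attain the maximum in $\Psi_k$, and put $w=r-v$. Then $\ip\pi r\le0$, and so $\ip\pi w\le0$. The vector $r'=r-\beta w=v+(1-\beta)w$ is admissible in $\Psi_{k-1}$, because
\[
y^{k-1}+sr'=y^k+(1-\beta)sr\in Y .
\]
Using $\hat G^k-r=\pi-\varepsilon-w$ and \eqref{eq:facts}, we find
\begin{align*}
\Psi_k-\Psi_{k-1}
&\le\ip{\hat G^k-\hat G^{k-1}}{r'}+\beta\ip{\hat G^k-r}w+\frac{\beta^2}2\|w\|^2\\
&\le-\frac{a_k^2}\kappa+(a_k+\beta E_k)\|w\|-\frac\beta2\|w\|^2
\le-\frac{a_k^2}\kappa+\frac{a_k^2}\beta+\beta E_k^2 .
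\end{align*}
Add twice \eqref{eq:track} and use $1/\kappa\ge12/\beta$. This proves \eqref{eq:U}.

Since $\ip\pi r\le0$, we also have $\Psi_k\le\frac12\|v-\varepsilon\|^2$. By Lemma~\ref{lem:br},
\[
H_k-H_{k-1}\le-\rho\ip{\hat G^k}v\le-\rho\ip{v-\varepsilon}v\le-\rho\Psi_k-\frac\rho2\|v\|^2+\frac\rho2E_k^2 .
\]
Add $3s$ times \eqref{eq:track}. The new positive term is $33\rho a_k^2/(2\beta^2)$, which is at most $\frac\rho2\|v\|^2$ by \eqref{eq:facts}. This proves \eqref{eq:V}.

Finally, $\ip\pi{y^k-y^*}\ge0$, so
\[
\|y^k-y^*\|^2-\|y^{k-1}-y^*\|^2\le2\rho\ip v{y^k-y^*}\le2\rho\ip{\hat G^k+\varepsilon}{y^k-y^*}.
\]
Lemma~\ref{lem:br} gives $\ip{\hat G^k}{y^k-y^*}\le-H_k$, and \eqref{eq:Y} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We combine distance, gap and residual in one potential, as is done for gradient descent in \cite{TB}. With $t=k+16/\beta$, let
\[
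\Phi_k=\|y^k-y^*\|^2+\rho(t+1)V_k+\frac{\rho^2}4(t+1)^2U_k .
\]
Proposition~\ref{prop:desc} gives
\[
(t+1)V_k-tV_{k-1}\le V_k-\rho tU_k,\qquad(t+1)^2U_k-t^2U_{k-1}\le3tU_k-\beta t^2E_k^2 .
\]
In \eqref{eq:Y} use $2\rho E_k\|y^k-y^*\|\le\frac18\rho^2\beta t^2E_k^2+8\Phi_k/(\beta t^2)$. Since $3/\beta\le\beta t^2/16$, the three inequalities add up to
\[
\Phi_k-\Phi_{k-1}\le\frac8{\beta t^2}\Phi_k-\rho H_k-\frac{\rho^2t}4U_k-\frac{\rho^2\beta t^2}{16}E_k^2 .
\]
We have $\sum_{k\ge1}t^{-2}\le\beta/16$, so $\Phi_k\le\Phi_0+\frac12\max_{l\le k}\Phi_l$ for all $k$. It follows that
\begin{equation}\label{eq:sums}
\Phi_k\le2\Phi_0,\qquad\sum_kH_k<\infty,\qquad\sum_kkU_k<\infty,\qquad\sum_{k\ge1}E_k\le\frac{\sqrt{2\Phi_0}}\rho,
\end{equation}
where the last bound uses the Cauchy--Schwarz inequality.

From now on $C$ denotes constants that depend only on the problem, $\Lambda$ and $(x^0,y^0)$. Because $\rho\le s\le1/\Lambda$ and $\Psi_0\le\frac12\|\hat G^0\|^2$, we have $\Phi_0\le C$ and $U_k\le U_0\le C$. Thus $y^k$, $\hat x^k$ and $x^k$ stay in balls of radius $C$, and the finite convex function $f$ is Lipschitz on such a ball. The sequences $U_k$ and $V_k$ are nonincreasing, and $kU_k$ and $V_k$ are summable. Summing from $\lceil k/2\rceil$ to $k$, as in \cite{DY}, and using $\Phi_k\le C$, we get
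\begin{equation}\label{eq:rates}
V_k=o(1/k),\qquad U_k=o(1/k^2),\qquad U_k\le\frac C{(\rho k)^2}.
\end{equation}

\emph{Part (i).} We have $\frac12\|\hat x^k-x^*\|_\sigma^2\le\Lg(x^*,y^k)-d(y^k)\le H_k$. Together with $E_k^2\le U_k$ and \eqref{eq:rates}, this gives $\|x^k-x^*\|^2=o(1/k)$. The function $d$ is continuous on $Y$ and $H_k\to0$, so every cluster point of $(y^k)$ is an optimal multiplier. By \eqref{eq:Y} and \eqref{eq:sums}, the distance from $y^k$ to such a point has a limit, which must be zero.

\emph{The last iterate.} Testing $\Psi_k$ with $r=\Pi_Y\hat G^k$ gives $\viol(\hat x^k)\le\sqrt{2\Psi_k}$. Testing it with $r=-\theta y^k$, where $0<\theta\le1/s$, gives
\[
f(\hat x^k)-f^*\le-\ip{y^k}{\hat G^k}\le\frac{\Psi_k}\theta+\frac\theta2\|y^k\|^2 .
\]
Choose $\theta=\min\{\sqrt{\Psi_k},1/s\}$, or let $\theta\to0$ if $\Psi_k=0$. The right side is then at most $C\sqrt{\Psi_k}$. Replacing $\hat x^k$ by $x^k$ changes $f$ and $\viol$ by at most $CE_k$. With \eqref{eq:saddle} we conclude that
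\[
|f(x^k)-f^*|+\viol(x^k)\le C\sqrt{U_k}.
\]
By \eqref{eq:rates}, this proves (ii), and (iii) for $x^k$.

\emph{The average.} Since $Y$ is a cone, the normal vector $\pi$ of Appendix~\ref{app:desc} satisfies $\ip\pi{y^k}=0$ and $\ip\pi y\le0$ for $y\in Y$. Summing $G(x^l)=v+\pi$ over $l$ and using convexity gives $\viol(\bar x^k)\le\|y^k-y^0\|/(\rho k)$. Moreover,
\[
f(x^l)-f^*\le\Lg(x^l,y^l)-\Lg(\hat x^l,y^l)-\ip{y^l}{G(x^l)}\le CE_l+\frac{\|y^{l-1}\|^2-\|y^l\|^2}{2\rho}.
\]
Average over $l\le k$ and apply \eqref{eq:sums} and \eqref{eq:saddle}. This proves (iii) for $\bar x^k$. \qed

\subsection{Proof of Theorem~\ref{thm:div}}\label{app:div}
Worker 2 reports at every iteration and does not affect $y^k$. Worker 1 reports at $t_1,t_2,\dots$, with gaps $T_j=t_{j+1}-t_j\le\tau$. Put
\[
q=\frac1{1+\eta\sigma},\qquad c=\frac{(1-q)\rho a^2}\sigma,\qquad r_j=\rho ax_1^{t_j},\qquad u_j=y^{t_j}-r_j .
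\]
By the choice of $a$, the number $c$ can take any value in $(0,(1-q)^2\Theta/\tau]$. Since $\gamma^{t_j}=u_j+2r_j$, the algorithm reads
\begin{equation}\label{eq:lin}
\begin{pmatrix}r_{j+1}\\u_{j+1}\end{pmatrix}=\begin{pmatrix}q-2c&-c\\T_j&1\end{pmatrix}\begin{pmatrix}r_j\\u_j\end{pmatrix},
\end{equation}
and $(r_0,u_0)$ is arbitrary. It suffices to find $c$ and a periodic sequence $(T_j)$ whose matrix product over one period has spectral radius above $1$. Indeed, $u_j=y^{t_j-1}$ and $u_j+r_j=y^{t_j}$ for $j\ge1$, so $y^k$ then grows exponentially along a subsequence for some starting point. Also $a\bar x_1^k=(y^k-y^0)/(\rho k)$.

The mechanism is classical parametric resonance. Let $\omega=\sqrt{c\tau}$ and $\zeta=(1-q+2c)/\omega$. In the coordinates $r_j$ and $(r_{j+1}-r_j)/\omega=-\zeta r_j-cu_j/\omega$, the matrix in \eqref{eq:lin} becomes
\[
I+\omega\begin{pmatrix}0&1\\-T_j/\tau&-\zeta\end{pmatrix}.
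\]
This is an Euler step of length $\omega$ for an oscillator with damping $\zeta$. Define $\nu>0$ by $\nu^2=\lfloor\tau/2\rfloor/\tau\in[1/3,1/2]$. Let one period consist of $\lceil\pi/(2\omega)\rceil$ gaps equal to $\tau$, followed by $\lceil\pi/(2\nu\omega)\rceil$ gaps equal to $\lfloor\tau/2\rfloor$. As $(\omega,\zeta)\to0$, the product over a period converges, uniformly in $\nu$, to the product of two quarter turns:
\[
\begin{pmatrix}0&1/\nu\\-\nu&0\end{pmatrix}\begin{pmatrix}0&1\\-1&0\end{pmatrix}=\begin{pmatrix}-1/\nu&0\\0&-\nu\end{pmatrix}.
\]
Its trace is at most $-3/\sqrt2<-2$. Hence there is an absolute constant $\epsilon\in(0,1)$ such that the spectral radius exceeds $1$ whenever $\omega\le\epsilon$ and $\zeta\le2\epsilon$. Set $C_*=6\epsilon^{-4}$.

If $1-q\le\epsilon^2$, choose $c=(1-q)^2/(\epsilon^2\tau)$, which is in the allowed range. Then $\omega=(1-q)/\epsilon\le\epsilon$ and $\zeta=\epsilon+2\omega/\tau\le2\epsilon$, so the schedule above works.

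If $1-q>\epsilon^2$, then $c=6/\tau$ is allowed. Take $T_j=\tau$ for all $j$. For $\tau\ge3$ the matrix in \eqref{eq:lin} has determinant $q+(\tau-2)c\ge2$. For $\tau=2$ it has trace $q-5<-4$. In both cases its spectral radius exceeds $1$. \qed

\section{Proofs in Section~\ref{sec:3conv}}
\subsection{Proof of Lemma~\ref{lem:reply}}\label{app:reply}
Drop the indices $i$ and $j$, and write $x^+=x_{(j)}$, $u=B_i^Ty^l$ and $u'=B_i^Ty$. Put
\[
p=(x^+-z)/\theta,\qquad p'=\nu-u,\qquad q=u-v,
\]
so that $P^l=(p,p')$ and $Q^l=\theta q$. By \eqref{eq:job}, $(\xi-h(x^+))/\theta$ equals $\nu$ minus the point whose projection onto the cone $Y_i$ is $\nu$. Hence $\ip\nu{\xi-h(x^+)}=0$ and $\ip{u'}{\xi-h(x^+)}\ge0$. Optimality of $x^+$ gives
\[
f(x^+)+\ip\nu{h(x^+)}\le f(x)+\ip\nu{h(x)}+\ip p{x-x^+}.
\]
Combining these facts,
\[
\Lg_i(x^+,y)-\Lg_i(x,y^l)\le\ip{u'-u}\xi+\ip p{x-x^+}+\ip{p'}{h(x)-\xi}.
\]
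The three terms on the right are
\begin{align*}
\ip{u'-u}\xi&=\ip{u'-u}{\xi-\theta q}+\ip{\theta q}{u'-v}-\theta\|q\|^2,\\
\ip p{x-x^+}&=\ip p{x-z}-\theta\|p\|^2,\\
\ip{p'}{h(x)-\xi}&=\ip{p'}{h(x)-s}-\theta\ip{p'}{p'+q}-\ip{p'}{h(x^+)-h(\tilde z)}.
\end{align*}
We have $\|h(x^+)-h(\tilde z)\|\le\|x^+-z\|=\theta\|p\|$. So, apart from the three inner products in the statement, the sum is at most
\[
-\theta\big(\|p\|^2+\|p'\|^2+\|q\|^2-\|p'\|\|q\|-\|p'\|\|p\|\big)\le-\frac\theta4\big(\|p\|^2+\|p'\|^2+\|q\|^2\big).
\]
The last step uses $ab\le\frac13a^2+\frac34b^2$ twice. \qed

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}
Fix $k\ge2\tau$ and a worker $i$. Let $J$ be its last job reported by $k$, and cut $I_J$ off at $k$. Put $\omega_j=\sum_{l\in I_j}w_l$. We first show that
\begin{equation}\label{eq:budget}
6\omega_j\le\sqrt{\alpha_j\eta_i\chi_j}=\chi_j\theta_j=\frac{\alpha_j\eta_i}{\theta_j}.
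\end{equation}
With $t=t_{j-1}$, the delay bound gives $\omega_j\le\tau_i(w_t+2\tau_i)$. Also
\[
\alpha_j\eta_i\chi_j=\alpha_j^2+\tfrac18\alpha_j\eta_i\sigma_iw_t(w_t-1).
\]
If $\alpha_j$ is the first entry of the minimum in \eqref{eq:par}, then \eqref{eq:budget} is immediate. Otherwise let $w=\max\{w_t-1,0\}$. By the Cauchy--Schwarz inequality,
\[
\omega_j^2\le\tau_i^2(w+3\tau_i)^2\le\Big(\frac8{300}+\frac9{300^2}\Big)\Big(\frac{300}8\tau_i^2w^2+300^2\tau_i^4\Big)\le\frac{\alpha_j\eta_i\chi_j}{36}.
\]

The sums in \eqref{eq:cen} run over $I_1,\dots,I_{j-2}$. So Lemma~\ref{lem:dda} applies to $Z_j=(z_j,s_j)$, with $p_j=\sum_{l\in I_j}w_lP^l$, $c_j=\chi_j$ and
\[
\psi_j(Z)=\frac{\alpha_j}{2\eta_i}\|Z-\phi(x_i^0)\|^2+\frac{\sigma_i}8\sum_{l<t_{j-1}}w_l\|Z-\phi(x_i^l)\|^2 .
\]
By \eqref{eq:budget},
\[
\frac{3\|p_j\|^2}{2\chi_j}\le\frac{3\omega_j}{2\chi_j}\sum_{l\in I_j}w_l\|P^l\|^2\le\frac{\theta_j}4\sum_{l\in I_j}w_l\|P^l\|^2 .
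\]
The lemma also applies to $Z_j=v_j$, with $p_j=\sum_{l\in I_j}w_lQ^l$ and $\psi_j(Z)=\frac12\alpha_j\eta_i\|Z\|^2$. In the same way, its error terms are at most $\frac1{4\theta_j}\sum_{l\in I_j}w_l\|Q^l\|^2$.

Now sum Lemma~\ref{lem:reply} with $x=x_i^*$ and weights $w_l$. Its negative terms cancel both kinds of error terms. Since $\phi$ is $\sqrt2$-Lipschitz on $\X_i$, we obtain
\begin{align*}
\sum_{l\le k}w_l\big[\Lg_i(x_i^l,y)-\Lg_i(x_i^*,y^l)\big]\le{}&\sum_{l\le k}w_l\ip{y-y^l}{B_i\zeta_i^l}+\frac{\sigma_i}4\sum_{l\le k}w_l\|x_i^l-x_i^*\|^2\\
&+\bar\alpha_i\Big(\frac{\|x_i^0-x_i^*\|^2}{\eta_i}+\frac{\eta_i}2\|B_i^Ty\|^2\Big).
\end{align*}
Here $\zeta_i^l=\xi_i^l-\theta_i^l(B_i^Ty^l-v_i^l)$ and $\bar\alpha_i=\min\{9\tau_ik,\,300\tau_i^2(1+\frac1{\eta_i\sigma_i})\}\ge\alpha_J$.

The optimality condition for \eqref{eq:mainstep} is $\ip{y-y^l}{\sum_iB_i\zeta_i^l-\mathbf b}\le0$. Sum over $i$, and use \eqref{eq:saddle} and Assumption~\ref{as:growth}:
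\[
\sum_{l\le k}w_l\big[\Lg(x^l,y)-f^*\big]\le\frac12\sum_{l\le k}w_l\big[\Lg(x^l,y^*)-f^*\big]+\sum_i\bar\alpha_i\Big(\frac{\|x_i^0-x_i^*\|^2}{\eta_i}+\frac{\eta_i}2\|B_i^Ty\|^2\Big).
\]
Replace $y$ by $(y+y^*)/2$. Since $\Lg$ is affine in the multiplier, the first sum on the right cancels, and
\[
\frac12\sum_{l\le k}w_l\big[\Lg(x^l,y)-f^*\big]\le\sum_i\bar\alpha_i\Big(\frac{\|x_i^0-x_i^*\|^2}{\eta_i}+\frac{\eta_i}8\|B_i^T(y+y^*)\|^2\Big).
\]
Jensen's inequality and $\sum_{l\le k}w_l\ge k^2/8$ complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
We use a resisting oracle \cite{NY} and a chain split into even and odd links \cite{WS}. All workers share one hidden frame, which worker $i$ sees in groups of $\tau_i$ vectors.

\emph{The problem.} Let $e_t$, $-k<t\le2k$, be orthonormal vectors in $\R^m$, where $m=3k+2N(k+2)$. Take
\[
x_i=(x_i',x_i'')\in\R^m\times\R^m,\qquad A_ix_i=\frac{L_i}{\sqrt2}(x_i'+x_i''),\qquad f_i(x_i)=\frac{\sigma_i}2\|x_i\|^2,\qquad x_i^0=0 .
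\]
For a fixed worker $i$, let $J=\lceil k/\tau_i\rceil+1$, so that $J\tau_i\le2k$. Define $u_{J+1}=0$ and
\[
u_j=\tau_i^{-1/2}\sum_{(j-1)\tau_i<t\le j\tau_i}e_t,\qquad0\le j\le J .
\]
For $0\le j\le J$, let $c_j=(u_j-u_{j+1},0)$ if $j$ is even and $c_j=(0,u_j-u_{j+1})$ if $j$ is odd. These vectors are mutually orthogonal, and $\|c_j\|^2\le2$. Set
\[
\delta_i=\frac1{15}\min\Big\{D_i\Big(\frac{\tau_i}k\Big)^{1/2},\ \frac{L_iR}{\sigma_i}\Big(\frac{\tau_i}k\Big)^{3/2}\Big\},\qquad
\X_i=\Big\{\sum_{j=0}^Js_jc_j:\ 0\le s_j\le\delta_i\Big\}.
\]
Let $x_i^*=\delta_i\sum_jc_j$. Then $\|x_i^*\|^2\le2(J+1)\delta_i^2\le D_i^2$ and $A_ix_i^*=L_i\delta_iu_0/\sqrt2$. Put $b=\sum_iA_ix_i^*$, which involves only the $e_t$ with $t\le0$.

The vector $y^*=-\frac R{5k^{3/2}}\sum_t(3k-t)e_t$ has norm at most $R$, because $\sum_t(3k-t)^2\le21k^3$. For $0\le j\le J$ it satisfies $\ip{y^*}{u_j-u_{j+1}}\le-\frac R5(\tau_i/k)^{3/2}$. So on $\X_i$ the derivative of $\Lg_i(\cdot,y^*)$ with respect to $s_j$ is at most
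\[
2\sigma_i\delta_i-\frac{L_iR}{5\sqrt2}\Big(\frac{\tau_i}k\Big)^{3/2}\le0 .
\]
Hence $(x^*,y^*)$ is a saddle point. Assumption~\ref{as:growth} follows from the strong convexity of $f_i$, and \eqref{eq:class} holds.

\emph{The choice of the frame.} Every reply is the projection onto $\X_i$ of a point determined by the method, which we call the query. Fix the $e_t$ with $t\le0$ in advance. For $t=1,\dots,k$, choose $e_t$ orthogonal to the earlier vectors and to both halves of every query made before iteration $t$. After iteration $k$, choose the remaining vectors in the same way, and also orthogonal to both halves of every block of the output. The dimension $m$ is large enough for this.

These choices are consistent. The $j$th query to worker $i$ is made at iteration $(j-1)\tau_i$, so it is orthogonal to $c_l$ for all $l\ge j$. Its projection therefore depends only on $c_0,\dots,c_{j-1}$, that is, on the $e_t$ with $t\le j\tau_i$. These vectors have been fixed by iteration $j\tau_i$, when the reply is due.

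\emph{The violation.} The vector $u_J$ involves only indices $t>k$. Hence each block of the output $x\in\X$ has $s_J=0$. Let $e=\sum_te_t$, so that $\|e\|=\sqrt{3k}$. The inner product $\ip e{u_j-u_{j+1}}$ is $0$ for $j<J$ and $\sqrt{\tau_i}$ for $j=J$. Therefore
\[
\viol(x)\ge\frac{\ip e{\sum_iA_i(x_i^*-x_i)}}{\sqrt{3k}}=\sum_i\frac{L_i\delta_i\sqrt{\tau_i}}{\sqrt{6k}}=\frac{\Delta_k}{15\sqrt6}\ge\frac{\Delta_k}{37}.
\]
This is the claimed bound. \qed

\end{document}
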